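# An Exact LMI Hierarchy for Global, Internally Stable $H_\infty$ Filtering of a Class of Uncertain Lipschitz Differential-Algebraic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust $H_\infty$ filtering is studied for continuous-time differential-algebraic systems with time-varying norm-bounded uncertainty and Lipschitz nonlinearities in the state and output equations. Each nonlinearity has an unknown time-varying part with a given Lipschitz constant. It may also have a known part, which must have homogeneous limits at zero and infinity and may depend on an input from a compact set. We construct a hierarchy of finite strict linear matrix inequalities (LMIs). It is feasible at some level if and only if some causal filter, of any structure, achieves a gain below the prescribed level with internal stability. Internal stability means that the plant state and the estimation error have finite $\mathcal L_2$ gain from the disturbance and from perturbations added to each plant equation. Every solution gives an explicit finite-dimensional filter whose guarantees hold for all amplitudes and all times. The hierarchy therefore recovers the exact set of admissible Lipschitz constants for this problem. No bound on the required LMI size is claimed.

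*Keywords:* Robust filtering, nonlinear $H_\infty$, descriptor systems, Volterra filters, semidefinite programming

## 1. Introduction

Models of circuits and constrained mechanisms combine differential equations with algebraic relations. A filter for such a descriptor system has to cope with disturbances, uncertain parameters and imperfectly known nonlinearities. A basic design question is how large a nonlinear uncertainty can be tolerated at a given disturbance attenuation level.

For uncertain Lipschitz state-space systems, Riccati conditions were obtained in [6]. LMI observers for Lipschitz descriptor systems were developed in [10]. Abbaszadeh [1, Theorem 1], following [2], gave a semidefinite program that produces a dynamic filter and maximizes a certified Lipschitz constant. Convex estimator synthesis with dynamic integral quadratic constraints appears in [12]. More recently, [3] used slack variables to relax the Lyapunov structure in robust observer design, and [13] treated rectangular descriptor systems with incrementally quadratic nonlinearities. For memoryless uncertainty, these are sufficient conditions: their failure does not rule out a filter.

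Exact results exist in other forms. Worst-case nonlinear estimation can be characterized through an information state, which is generally infinite-dimensional [9]; see [8] for a related numerical method. Necessary and sufficient LMI hierarchies are known for analyzing the gain of a given switched linear system [5]. To our knowledge, no published LMI synthesis for the systems of [1] is also necessary against arbitrary causal filters.

**Three sources of conservatism.** The design in [1] restricts the problem in three ways.

- **Filter:** its order and form are fixed, and the measurement enters linearly.
- **Certificate:** the Lyapunov function is quadratic and block diagonal.
- **Model:** the known nonlinearities enter the design conditions only through their Lipschitz constants.

This paper removes all three restrictions. The results are:

1. a convex condition equivalent to the existence of an internally stable causal filter (Theorem 1);
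2. a lossless reduction of this condition to finite strict LMIs (Corollary 1);
3. the exact admissible set of Lipschitz constants, which contains the set certified by [1] (Proposition 1).

The scope is fixed by Assumption 1 and Definition 1. As in [1], the plant must be stable, which some observer designs, such as [13], do not require. Competing filters must also have finite gain from equation errors. The designs of [1] have this property.

Several ingredients are classical. Approximation by Volterra operators with finite-dimensional realizations goes back at least to [4], where the inputs are bounded. Chains of identical lags are the gamma memories of [7]. Random sampling of differential equations with measurable coefficients appears in [14]. Averaging over logarithmic scales is a standard device of analysis. The contribution here is to combine them so that causality and a global $\mathcal L_2$ gain are preserved.

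Section 2 states the problem, and Section 3 proves the main theorem. Section 4 derives finite LMIs. Section 5 treats nonlinear uncertainty. Section 6 gives two examples of strict improvement, and Section 7 concludes.

## 2. Preliminaries and Problem Statement

Consider the system

$$
(\Sigma_s):\quad
\begin{aligned}
\tfrac{d}{dt}\mathbf Ex&=(A+M_1F(t)N)x+\Phi(x,u)+\Delta\Phi(x,t)+Bw+v^g,\\
y&=(C+M_2F(t)N)x+\Psi(x,u)+\Delta\Psi(x,t)+Dw+v^y,\\
z&=Hx.
\end{aligned}
$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, and the known input $u$ takes values in a nonempty compact subset $U$ of a Euclidean space. The signal $w$ is the disturbance. The equation error $v=(v^g,v^y)$ is used to define internal stability. The matrix $\mathbf E$ need not be square, and no regularity, index or observability assumption is imposed in advance.

The measurable matrix $F$ satisfies $\|F(t)\|\le1$. The unknown maps $\Delta\Phi,\Delta\Psi$ are measurable in $t$, vanish at $x=0$, and have Lipschitz constants at most $\gamma_1,\gamma_2\ge0$ in $x$. In [1], their time dependence enters through the input.

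**Assumption 1.** The known map $f=(\Phi,\Psi)$ vanishes at $x=0$ and is globally Lipschitz in $x$, uniformly in $u$. The rescaling

$$f^r(x,u)=f(rx,u)/r$$

extends continuously to $(r,x,u)\in[0,\infty]\times\mathbb R^n\times U$.

The rescaling condition holds for $f=0$, for continuous positively homogeneous maps of degree one, for bounded $C^1$ maps vanishing at $x=0$, and for sums of these. It covers the example in [1]. Any Lipschitz nonlinearity vanishing at $x=0$ can alternatively be placed in the unknown part.

Let $\Theta$ be the compact set of triples $\theta=(F,\Delta_1,\Delta_2)$ with $\|F\|\le1$ and $\|\Delta_k\|\le\gamma_k$. For $s=(x,w,v)$, put

$$
\begin{aligned}
g(s,u,\theta)&=(A+M_1FN+\Delta_1)x+\Phi(x,u)+Bw+v^g,\\
y(s,u,\theta)&=(C+M_2FN+\Delta_2)x+\Psi(x,u)+Dw+v^y.
\end{aligned}\tag{1}
$$

Fix $L\ge1$ such that $|g|,|y|\le L|s|$, where $|\cdot|$ is the Euclidean norm.

A *trajectory* consists of measurable $u,\theta$ and locally square-integrable $s$ such that $\mathbf Ex$ is absolutely continuous and $\frac d{dt}\mathbf Ex=g$ almost everywhere. These are exactly the solutions of the family $(\Sigma_s)$. Indeed, along a solution one can take $\Delta_1=\Delta\Phi(x,t)x^T/|x|^2$, with $\Delta_1=0$ when $x=0$, and similarly for $\Delta_2$. Conversely, $\Delta_k(t)x$ is an admissible nonlinearity.

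A trajectory is *from rest* if $\mathbf Ex(0)=0$. We write $\|\cdot\|_T$ for the $\mathcal L_2[0,T]$ norm, $\mathbf E^+$ for the pseudoinverse, and $\Pi=I-\mathbf E\mathbf E^+$.

### 2.1 Filter Structure

A *root monomial of order $d$* in a real vector $Y=(Y^{(a)})$ is a function

$$\mathbf m(Y)=\prod_a\big(Y^{(a)}_+\big)^{b_a/d}\big(Y^{(a)}_-\big)^{b'_a/d},\qquad \sum_a(b_a+b'_a)=d.$$

Here $b_a,b'_a$ are nonnegative integers, $t_\pm=\max(\pm t,0)$, and $0^0=1$. It is positively homogeneous of degree one and satisfies $|\mathbf m(Y)|\le|Y|$.

Fix $h>0$ and integers $m\ge2$, $d\ge1$. For observations $o_l=(y_l,u_l)$, write $O_i=(o_1,\dots,o_i)$ and $Y_i=(y_1,\dots,y_i)$. For $1\le i\le m$, let $\mathcal B_i$ be the finite set of functions

$$\varphi(O_i)=e^{-q|Y_i|^2}\,\mathbf n(u_1,\dots,u_i)\,\mathbf m(Y_i),\tag{2}$$

where $q\in\{0,\dots,d\}$, $\mathbf n$ is an ordinary monomial of degree at most $d$, and $\mathbf m$ is a root monomial of order $d$. Grouping factors by observation gives $\varphi=\varphi_1(o_1)\cdots\varphi_i(o_i)$.

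The proposed filter has one chain of first-order lags for each $\varphi\in\mathcal B_i$:

$$
(\Sigma_F):\quad
\begin{aligned}
h\dot\eta_{\varphi,l}&=-\eta_{\varphi,l}+\varphi_l(y,u)\,\eta_{\varphi,l-1},\qquad 1\le l<i,\quad \eta_{\varphi,0}=1,\\
z_F&=\frac1m\sum_{i=1}^m\sum_{\varphi\in\mathcal B_i}c_\varphi\,\eta_{\varphi,i-1}\,\varphi_i(y,u).
\end{aligned}
$$

The vectors $c_\varphi$ are the design variables. The equations form a cascade and have a unique global solution for every locally square-integrable $y$.

Fix $u_*\in U$. Unless stated otherwise, the filter starts at its equilibrium for the constant observation $(0,u_*)$. Define the kernels

$$k_i=\sum_{\varphi\in\mathcal B_i}c_\varphi\varphi.$$

Let $\mathsf P_{i,t}$ be the probability measure on $\{t_1<\dots<t_{i-1}<t\}$ with density $h^{1-i}e^{-(t-t_1)/h}$. For $i=1$ there is nothing to integrate. Setting $o(t)=(0,u_*)$ for $t<0$ and solving the cascade gives

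$$z_F(t)=\frac1m\sum_{i=1}^m\int k_i\big(o(t_1),\dots,o(t_{i-1}),o(t)\big)\,d\mathsf P_{i,t}.\tag{3}$$

### 2.2 Disturbance Attenuation Level

A *causal filter* is any map from records $(y,u)$ to measurable estimates $z_F$ such that the estimate on $[0,T]$ depends only on the record on $[0,T]$. It may be discontinuous, time-varying or infinite-dimensional, and it may use $f$ in any way. Put $e=z-z_F$.

**Definition 1.** A causal filter *attains* $\mu>0$ if there are $\epsilon,K>0$ such that

$$\|e\|_T^2+\epsilon\big(\|x\|_T^2+\|w\|_T^2\big)\le\mu^2\|w\|_T^2+K\|v\|_T^2\tag{4}$$

for every $T>0$ and every trajectory from rest on $[0,T]$.

Thus the gain from $w$ to $e$ is below $\mu$, and the gains from $(w,v)$ to $(x,e)$ are finite. If $\begin{bmatrix}B\\D\end{bmatrix}$ has full row rank, $v$ can be absorbed into $w$. In that case, (4) says exactly that the plant has finite gain from $w$ to $x$ and the error gain is below $\mu$.

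Two lemmas will be needed.

**Lemma 1.** *Every continuous function on the unit sphere is a uniform limit of linear combinations of root monomials whose orders are powers of two.*

**Proof.** By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating these monomials is zero.

Partition the sphere into cells according to the signs, in $\{-,0,+\}$, of the coordinates. If $\nu\ne0$, choose a cell on which $\nu$ is not the zero measure and whose set $\mathcal I$ of nonzero coordinates is maximal. Let $\sigma_a$ be its signs.

By continuity in the exponents, $\nu$ annihilates $\prod_{a\in\mathcal I}(\sigma_aY^{(a)})_+^{p_a}$ whenever $p_a>0$ and $\sum p_a=1$. By maximality, only the chosen cell contributes to this integral. If $|\mathcal I|=1$, the cell is a point and we have a contradiction.

Otherwise fix $a_0\in\mathcal I$. The coordinates $\log|Y^{(a)}/Y^{(a_0)}|$ identify the cell with $\mathbb R^{|\mathcal I|-1}$. In these coordinates, the two-sided Laplace transform of $|Y^{(a_0)}|\,\nu$ converges absolutely and vanishes on an open simplex. Analytic continuation and uniqueness of the Fourier transform show that this measure is zero, again a contradiction. ∎

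For the second lemma, fix $T$. Given $t_0\le T$, let $t_1<t_2<\cdots$ be the points after $t_0$ of a Poisson process of rate $1/h$. Let $J$ be the number of indices $1\le i\le m$ with $t_i\le T$, and put

$$\langle X\rangle=\int_{-\infty}^T\mathbb E X\,dt_0.$$

**Lemma 2.** *For nonnegative measurable $X$ and $1\le i\le m$,*

$$\big\langle 1_{\{i\le J\}}X(t_1,\dots,t_i)\big\rangle=\int_{-\infty}^T\!\int X(t_1,\dots,t_{i-1},t)\,d\mathsf P_{i,t}\,dt.\tag{5}$$

*For $g\in\mathcal L_2(-\infty,T]$,*

$$\mathbb E\sum_{i=1}^J\Big|\int_{t_0}^{t_i}g-h\sum_{l=1}^ig(t_l)\Big|^2\le mh^2\,\mathbb E\sum_{i=1}^J|g(t_i)|^2.\tag{6}$$

**Proof.** The density of $(t_1,\dots,t_i)$ is $h^{-i}e^{-(t_i-t_0)/h}$. Integrating over $t_0<t_1$ gives (5).

For (6), extend $g$ by zero after $T$. The compensated sum

$$\mathcal M(t)=h\sum_{t_0<t_l\le t}g(t_l)-\int_{t_0}^tg$$

is an $L^2$-bounded martingale with quadratic variation $h^2\sum_{t_0<t_l\le t}|g(t_l)|^2$. Optional stopping gives, for each $i\le m$,

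$$\mathbb E|\mathcal M(t_i)|^2=h^2\,\mathbb E\sum_{l=1}^i|g(t_l)|^2\le h^2\,\mathbb E\sum_{l=1}^J|g(t_l)|^2.$$

Summing over $i$ proves (6). ∎

## 3. $H_\infty$ Filter Synthesis

The design condition involves only finite-dimensional vectors. A *window* of length $j\in\{1,\dots,m\}$ consists of an arbitrary vector

$$\zeta=(x_0,s_1,\dots,s_j),\qquad s_i=(x_i,w_i,v_i),$$

together with points $(u_i,\theta_i)\in U\times\Theta$ for $1\le i\le j$. No dynamic relation between its entries is imposed. Define $g_i,y_i$ by (1), and set

$$R_i=\mathbf E(x_i-x_0)-h\sum_{l=1}^ig_l,$$

$$Q=\alpha m|x_0|^2+\sum_{i=1}^j\Big[\mu^2|w_i|^2-\alpha|x_i|^2+\beta\big(|v_i|^2+|\Pi g_i|^2+|R_i|^2-mh^2|g_i|^2\big)\Big].$$

**Theorem 1.** *Let $(\Sigma_s)$ satisfy Assumption 1, and let $\mu>0$. The following are equivalent.*

**(a)** *Some causal filter attains $\mu$ in the sense of Definition 1.*

**(b)** *For some $h>0$, $m\ge2$ and $d\ge1$, there are scalars $\alpha,\beta,\delta>0$ and vectors $c_\varphi$ such that every window of length $j\le m$ satisfies*

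$$\sum_{i=1}^j|Hx_i-k_i(O_i)|^2+\delta|\zeta|^2\le Q.\tag{7}$$

*Under (b), the filter $(\Sigma_F)$ satisfies (4) with $\epsilon=\delta$ and $K=\beta$. If $w=0$ and $v=0$, then $x$ and $e$ decay exponentially, outside a null set of times, along every trajectory on $[0,\infty)$ and for every initial filter state. The error dynamics of $(x,\eta-\bar\eta)$ is globally asymptotically stable, where $\bar\eta$ is the filter state driven by $(0,u)$.*

*Under (a), one can take $h=\ell^{-2}$ and $m=\ell^3$ for any sufficiently large integer $\ell$, and then take $d$ to be any sufficiently large power of two.*

For fixed $h,m,d$, condition (7) is jointly convex in $c_\varphi,\alpha,\beta,\delta$ and $\mu^2$.

**Proof.** We write $\lesssim$ for inequality up to a constant independent of the trajectory or window.

**Sufficiency.** Take a trajectory from rest on $[0,T]$. Extend it to negative times with $s=0$ and $u=u_*$. Then $\mathbf Ex$ remains absolutely continuous.

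Form a window from $x(t_0)$ and the samples at $t_1,\dots,t_J$. For almost every $t_0$, almost surely,

$$\Pi g_i=0,\qquad R_i=\int_{t_0}^{t_i}g-h\sum_{l=1}^ig(t_l).$$

By (7),

$$\sum_{i=1}^J\Big[|Hx_i-k_i(O_i)|^2+\delta(|x_i|^2+|w_i|^2)\Big]\le Q.$$

This also holds for $J=0$, with $Q=\alpha m|x_0|^2$.

Apply $\langle\cdot\rangle$. All terms are integrable because $|g|,|y|\le L|s|$ and $|k_i|\lesssim|Y_i|$. By (3), (5) and Jensen's inequality, the left side is at least

$$m\|e\|_T^2+m\delta\big(\|x\|_T^2+\|w\|_T^2\big).$$

On the right, the terms containing $\alpha$ cancel, since

$$\big\langle m|x_0|^2\big\rangle=m\|x\|_T^2=\Big\langle\sum_{i=1}^J|x_i|^2\Big\rangle.$$

By (6), the terms $|R_i|^2-mh^2|g_i|^2$ have a nonpositive total contribution. Hence $\langle Q\rangle\le m\mu^2\|w\|_T^2+m\beta\|v\|_T^2$, which proves (4).

**Stability.** Let $w=0$ and $v=0$, with an arbitrary initial state. Apply (7) with $j=1$, $x_0=0$ and $s_1=(x(t),0,0)$. Since $\Pi g=0$ and $m\ge2$,

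$$\alpha|x|^2\le\beta\big(|\mathbf Ex-hg|^2-mh^2|g|^2\big)\le2\beta|\mathbf Ex|^2\quad\text{a.e.}\tag{8}$$

The function $x(t)-e^{-t}\mathbf E^+\mathbf Ex(0)$ is the state of a trajectory from rest, with $w=0$ and an equation error of size $\lesssim e^{-t}|\mathbf Ex(0)|$. Inequality (4) therefore gives $\int_0^\infty|x|^2\lesssim|\mathbf Ex(0)|^2$.

The family of trajectories is invariant under time shifts, so

$$W(t):=\int_t^\infty|x|^2\lesssim|\mathbf Ex(t)|^2\lesssim-\dot W(t)\quad\text{a.e.}$$

Thus $W$ decays exponentially. Since $\big|\frac d{dt}|\mathbf Ex|^2\big|\lesssim|x|^2$ and $\mathbf Ex\in\mathcal L_2$, we also have $|\mathbf Ex(t)|^2\lesssim W(t)$. Together with (8), this gives some $\lambda>0$ with

$$|x(t)|+|y(t)|\lesssim e^{-\lambda t}|\mathbf Ex(0)|\quad\text{a.e.}$$

The state $\bar\eta$ is bounded, and its output is zero by (3). In each chain, $\tilde\eta=\eta-\bar\eta$ satisfies $\tilde\eta_0=0$ and

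$$h\dot{\tilde\eta}_l=-\tilde\eta_l+\varphi_l(y,u)\tilde\eta_{l-1}+\big(\varphi_l(y,u)-\varphi_l(0,u)\big)\bar\eta_{l-1}.$$

Moreover, $|\varphi_l(y,u)-\varphi_l(0,u)|\lesssim|y|^{1/d}+|y|$. Induction on $l$ shows that $\tilde\eta$, and hence $z_F$, decays exponentially. The bound tends to zero with $|\mathbf Ex(0)|+|\tilde\eta(0)|$. This proves the stability assertions.

**Necessity.** Let a causal filter satisfy (4). We may assume $\epsilon<\mu^2$. For a fixed window and a list $\kappa=(\kappa_1,\dots,\kappa_j)$, define

$$\mathcal J(\kappa)=\sum_{i=1}^j|Hx_i-\kappa_i|^2-Q.$$

This function is convex in $\kappa$, and

$$|\mathcal J(\kappa)-\mathcal J(\kappa')|\lesssim(|\zeta|+|\kappa|+|\kappa'|)\,|\kappa-\kappa'|.\tag{9}$$

When a family of kernels is the argument of $\mathcal J$, it is evaluated at the observations of the window, unless other observations are displayed.

*Step 1: Kernels without regularity.* Feed the given filter with the record equal to $o_i$ on $I_i=[(i-1)h,ih)$. Let $k_i^0$ be the mean of its output over $I_i$. By causality, $k_i^0$ depends only on $O_i$.

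The same record is produced by $x=0$, $w=0$, $v=(0,y)$. Hence (4) shows that this mean exists and that

$$|k_i^0(O_i)|\le\sqrt K\,|Y_i|.\tag{10}$$

Given a window, let bars denote the corresponding step functions on $[0,jh)$, and put

$$\xi(t)=(1-e^{-t})\mathbf Ex_0+\int_0^t(I-\Pi)\bar g,\qquad \tilde x=\bar x+\mathbf E^+(\xi-\mathbf E\bar x).$$

Then $\mathbf E\tilde x=\xi$ and $\xi(0)=0$. On $I_i$,

$$
\begin{aligned}
\xi-\mathbf Ex_i&=-e^{-t}\mathbf Ex_0-(I-\Pi)\big(R_i+(ih-t)g_i\big),\\
\dot\xi-g_i&=e^{-t}\mathbf Ex_0-\Pi g_i.
\end{aligned}
$$

Choose $\tilde v$ so that $(\tilde x,\bar w,\tilde v,\bar u,\bar\theta)$ is a trajectory with output exactly $\bar y$. Lipschitz continuity gives, on $I_i$,

$$|\tilde x-x_i|+|\tilde v-v_i|\lesssim e^{-t}|x_0|+|R_i|+h|g_i|+|\Pi g_i|,$$

with a constant independent of $h$ and $m$.

Apply (4) to this trajectory. Pass from $\tilde x$ to $\bar x$ using $|a+b|^2\le(1+\vartheta)|a|^2+(1+\vartheta^{-1})|b|^2$ with $\vartheta=\epsilon/(2\mu^2)$. Then apply Jensen's inequality on each $I_i$ and divide by $h$. The result is

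$$
\begin{aligned}
\sum_{i=1}^j|Hx_i-k_i^0|^2\le\frac{K_1}h|x_0|^2+\sum_{i=1}^j\Big[&(\mu^2-\tfrac\epsilon2)|w_i|^2-\epsilon|x_i|^2\\
&+K_1\big(|v_i|^2+|\Pi g_i|^2+|R_i|^2+h^2|g_i|^2\big)\Big],
\end{aligned}
$$

where $K_1$ is independent of $h$ and $m$.

Take $\alpha=\epsilon/2$, $\beta=K_1+\epsilon/2$ and $\delta=\epsilon/16$. Then

$$\mathcal J(k^0)\le-\Big(\alpha m-\frac{K_1}h\Big)|x_0|^2-\Big(\frac\epsilon2-\beta(m+1)h^2L^2\Big)\sum_{i=1}^j|s_i|^2.$$

For $h=\ell^{-2}$, $m=\ell^3$ and all large $\ell$, every window therefore satisfies

$$\mathcal J(k^0)\le-4\delta|\zeta|^2.\tag{11}$$

Fix such an $\ell$. Implied constants may now depend on it.

*Step 2: Tolerance to rounding and rescaling.* There is $\tau\in(0,1)$ with the following property. Suppose that $\sigma>0$ and observations $o_i'=(y_i',u_i')$ satisfy

$$|y_i'/\sigma-y_i|\le\tau|\zeta|,\qquad |f^\sigma(x_i,u_i')-f(x_i,u_i)|\le\tau|\zeta|\qquad(1\le i\le j).\tag{12}$$

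Then

$$\mathcal J\big(k^0(O')/\sigma\big)\le-3\delta|\zeta|^2.\tag{13}$$

To see this, form a new window with entries $\sigma x_0,\sigma x_i,\sigma w_i,u_i',\theta_i$. Choose its equation errors $v_i'$ so that its values in (1) are $\sigma g_i$ and $y_i'$. By (12), $|v_i'/\sigma-v_i|\le2\tau|\zeta|$.

Apply (11) to the new window and divide by $\sigma^2$. The only change in $Q$ and $|\zeta|^2$ is that $v_i$ is replaced by $v_i'/\sigma$. This changes each by $\lesssim\tau|\zeta|^2$, so (13) follows for small $\tau$.

*Step 3: Interpolation at one scale.* Choose a locally finite continuous partition of unity $\{\pi_a\}$ on $\mathbb R^p\times U$, and points $(y^a,u^a)$, such that on the support of $\pi_a$,

$$|y-y^a|\le1,\qquad |f(x,u)-f(x,u^a)|\le\tfrac\tau2|x|\quad\text{for all }x.$$

The second requirement can be met because $f^r(x,u)$ is uniformly continuous on $[0,\infty]\times\{|x|=1\}\times U$.

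Let $\Lambda>1$, to be chosen in Step 4. By Assumption 1, there is a step function $\rho\mapsto\hat\rho$ from $(0,\infty)$ to $(0,\infty)$, with finitely many steps, such that

$$|f^{\hat\rho}(x,u)-f^\rho(x,u)|\le\tfrac12\qquad(|x|\le\Lambda,\ u\in U).$$

For $\rho>0$, define

$$k_i^\rho(O_i)=\frac\rho{\hat\rho}\sum_{a_1,\dots,a_i}\ \prod_{l=1}^i\pi_{a_l}(y_l/\rho,u_l)\ k_i^0\big((\hat\rho y^{a_l},u^{a_l})_{l\le i}\big).\tag{14}$$

By (10),

$$|k_i^\rho(O_i)|\le\sqrt K\big(|Y_i|+\sqrt m\,\rho\big).\tag{15}$$

This bound does not depend on $\Lambda$.

Since $k_i^0$ depends only on the first $i$ observations, the whole list $(k_i^\rho)_{i\le j}$ is a convex combination of lists $k^0(O')/\sigma$. Here $\sigma=\hat\rho/\rho$, $o_l'=(\hat\rho y^{a_l},u^{a_l})$, and the weights are $\prod_{l\le j}\pi_{a_l}(y_l/\rho,u_l)$.

Suppose $|\zeta|/\Lambda\le\rho\le\tau|\zeta|$. Every list with nonzero weight satisfies $|y_l'/\sigma-y_l|\le\rho$ and

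$$|f^\sigma(x_l,u_l')-f(x_l,u_l')|=\rho\,\big|f^{\hat\rho}(x_l/\rho,u_l')-f^\rho(x_l/\rho,u_l')\big|\le\rho/2.$$

Together with the choice of the partition, this verifies (12). By convexity,

$$\mathcal J(k^\rho)\le-3\delta|\zeta|^2\qquad\text{if }\ |\zeta|/\Lambda\le\rho\le\tau|\zeta|.\tag{16}$$

*Step 4: Choosing the scale causally.* The admissible scales in (16) depend on hidden variables and on later observations. To remove this dependence, put $r_i=\tau|Y_i|/L$, so that $r_1\le\dots\le r_j\le\tau|\zeta|$. For $S\ge1$, define

$$\hat k_i(O_i)=\frac1S\int_{e^{-S}r_i}^{r_i}k_i^\rho(O_i)\,\frac{d\rho}\rho,\tag{17}$$

with $\hat k_i=0$ when $Y_i=0$. This depends only on $O_i$, and (15) gives $|\hat k_i|\lesssim|Y_i|$. All implied constants in this step are independent of $S$ and $\Lambda$.

We claim that the parameters can be chosen so that every window satisfies

$$\mathcal J(\hat k)\le-2\delta|\zeta|^2.\tag{18}$$

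First suppose $|Y_j|\le\tau'|\zeta|$, where $0<\tau'\le\tau$. Apply Step 2 with $\sigma=1$ and $o_i'=(0,u_i)$. By (10), this gives $\mathcal J(0)\le-3\delta|\zeta|^2$. Since $|\hat k|\lesssim\tau'|\zeta|$, inequality (9) yields (18) for small $\tau'$. Fix such a $\tau'$, independently of $S$ and $\Lambda$.

Now suppose $|Y_j|>\tau'|\zeta|$, and set $\Lambda=e^SL/(\tau\tau')$. Every $\rho\in[e^{-S}r_j,r_j]$ is admissible in (16). Consequently, the list

$$\kappa_i=\frac1S\int_{e^{-S}r_j}^{r_j}k_i^\rho\,\frac{d\rho}\rho$$

satisfies $\mathcal J(\kappa)\le-3\delta|\zeta|^2$. If $r_i>0$, then

$$\kappa_i-\hat k_i=\frac1S\Big(\int_{r_i}^{r_j}-\int_{e^{-S}r_i}^{e^{-S}r_j}\Big)k_i^\rho\,\frac{d\rho}\rho.$$

By (15),

$$|\kappa_i-\hat k_i|\lesssim\frac{r_i\log(r_j/r_i)+r_j}S\lesssim\frac{|\zeta|}S.$$

If $r_i=0$, the last bound follows directly from (15). Thus (9) gives (18) for large $S$. Fix $S$, then $\Lambda$, and then the step function $\hat\rho$.

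*Step 5: Approximation by the basis (2).* Write $Y_i=rY^\circ$ with $|Y^\circ|=1$, and substitute $\rho=r\varrho$ in (17). The interval of integration becomes the fixed interval $[e^{-S}\tau/L,\tau/L]$.

On this interval, only finitely many terms of (14) occur, uniformly in $r$, $Y^\circ$ and the inputs. The function $k_i^{r\varrho}/r$ is bounded and continuous in $Y^\circ$ and the inputs. It depends on $r$ only through the step function evaluated at $r\varrho$.

By dominated convergence, $\hat k_i/r$ is jointly continuous. It is also independent of $r$ for all sufficiently small $r$, and for all sufficiently large $r$. Hence

$$\hat k_i(O_i)=|Y_i|\,G_i\big(e^{-|Y_i|^2},u_1,\dots,u_i,Y^\circ\big),$$

where $G_i$ is continuous on $[0,1]\times U^i\times\{|Y^\circ|=1\}$.

By the Stone–Weierstrass theorem, $G_i$ is uniformly approximable by finite sums of products of a polynomial in its first $i+1$ arguments and a continuous function of $Y^\circ$. Apply Lemma 1 to the latter functions and multiply by $|Y_i|$.

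It follows that, for any $\tau''>0$ and every sufficiently large power of two $d$, there are coefficients $c_\varphi$ with $|k_i-\hat k_i|\le\tau''|Y_i|$ everywhere. For small $\tau''$, (9) and (18) give $\mathcal J(k)\le-\delta|\zeta|^2$. This is (7). ∎

**Remark 1.** Ordinary approximation on a bounded set gives an additive error, which does not preserve a gain bound. Steps 3–5 give an error proportional to the signal at every amplitude. This is why one finite filter works globally.

**Remark 2.** The theorem applies to all trajectories and does not presuppose uniqueness of solutions. If $\mathbf E$ is square and $f=0$, it also implies well-posedness. Indeed, for $x\in\ker\mathbf E$, the window used in (8) gives

$$\alpha|x|^2\le\beta\,|\Pi(A+M_1FN+\Delta_1)x|^2.$$

Every increment of $\Delta\Phi$ has the form $\Delta_1(x-x')$. The algebraic constraint is therefore a bi-Lipschitz map of the algebraic variables between spaces of equal dimension. Its image is closed, and open by invariance of domain. Eliminating these variables leaves a Lipschitz ordinary differential equation.

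## 4. Converting the Convex Program into Strict LMIs

Condition (7) has finitely many unknowns but infinitely many constraints, indexed by an unbounded set. Assumption 1 allows this set to be compactified.

For a nonzero window, write $\zeta=r\zeta^\circ$ with $|\zeta^\circ|=1$. Let $\mathcal Z$ be the compact set of all $\omega=(j,r,\zeta^\circ,(u_i,\theta_i)_{i\le j})$ with $r\in[0,\infty]$. Collect $\alpha,\beta$ and the entries of the $c_\varphi$ in a vector $\mathbf p$. Define

$$\Xi(\mathbf p,\omega)=\begin{bmatrix}Q/r^2&\mathbf e^T\\ \mathbf e&I\end{bmatrix}=\Xi_0(\omega)+\sum_{a\ge1}\mathbf p_a\Xi_a(\omega),\qquad \mathbf e=\frac1r\big(Hx_i-k_i(O_i)\big)_{i\le j}.$$

Each $\Xi_a$ extends continuously to $\mathcal Z$. Indeed, $g_i/r$ and $y_i/r$ do so by Assumption 1. For a basis function (2), homogeneity gives continuity of $\varphi/r$ at $r=0$, and also at $r=\infty$ when $q=0$. When $q\ge1$, $\varphi$ is bounded, so $\varphi/r\to0$ uniformly as $r\to\infty$.

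A finite set $\mathcal Z_\varsigma\subset\mathcal Z$ is a *$\varsigma$-net* if every $\omega\in\mathcal Z$ has some $\omega'\in\mathcal Z_\varsigma$ of the same length with

$$\sum_{a\ge0}\|\Xi_a(\omega)-\Xi_a(\omega')\|\le\varsigma.$$

By uniform continuity, every sufficiently fine grid is such a net. The net does not depend on the unknowns.

**Corollary 1.** *Under Assumption 1, some causal filter attains $\mu$ if and only if, for some $h,m,d$, some $\varsigma>0$ and some $\varsigma$-net, the following finite strict LMIs in $(\mathbf p,t)$ are feasible:*

$$
\begin{gathered}
\alpha>0,\qquad\beta>0,\qquad t>1,\qquad -t<\mathbf p_a<t\quad(a\ge1),\\
\Xi(\mathbf p,\omega)\succ\varsigma tI\qquad(\omega\in\mathcal Z_\varsigma).
\end{gathered}\tag{19}
$$

*Every solution gives a filter $(\Sigma_F)$ with the properties in Theorem 1. If (7) is feasible for given $h,m,d$, then (19) is feasible for every $\varsigma$-net with sufficiently small $\varsigma$.*

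**Proof.** By the Schur complement and compactness, (7) holds for some $\delta>0$ exactly when $\Xi\succ0$ on $\mathcal Z$.

If (19) holds, each $\Xi(\mathbf p,\omega)$ differs from its value at a net point by at most $\varsigma t$ in norm. It is therefore positive definite.

Conversely, suppose $\Xi\succ0$ on $\mathcal Z$. Then $\Xi\succeq\lambda I$ for some $\lambda>0$. Choose $t>\max(1,\|\mathbf p\|_\infty)$ and any $\varsigma<\lambda/t$. ∎

**Remark 3.** Feasibility at any level is a rigorous certificate, including between grid points. Infeasibility at one level is inconclusive. The filter order and the grid size grow rapidly, so the designs of [1, 3, 13] are much cheaper when they succeed.

## 5. Robustness Against Nonlinear Uncertainty

Fix the nominal system and $\mu$. Let $\mathcal G$ be the set of pairs $(\gamma_1,\gamma_2)$ for which some causal filter attains $\mu$.

**Proposition 1.** *Let Assumption 1 hold.*

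1. *The set $\mathcal G$ consists exactly of the pairs for which (19) is feasible at some level. In particular, along every ray, the supremum of the certified Lipschitz constants equals the supremum over all causal filters satisfying Definition 1.*

2. *A filter obtained from (7) still attains $\mu$ when the constants are increased by $\Delta\gamma_1,\Delta\gamma_2\ge0$ with $\Delta\gamma_1^2+\Delta\gamma_2^2<\delta/\beta$.*

3. *Let $\mathbf E$ be square, and suppose that [1, Theorem 1] certifies $\mu$ and $\gamma^*$. If $\Phi,\Psi$ have Lipschitz constants $\lambda_1,\lambda_2$ and*

$$(\lambda_1+\gamma_1)^2+(\lambda_2+\gamma_2)^2\le(\gamma^*)^2,$$

*then $(\gamma_1,\gamma_2)\in\mathcal G$. In fact, a linear filter attains $\mu$.*

In part 3, the conditions of [1] are read with $P^T$ for the left factor $P$, as its descriptor Lyapunov function requires. Taking $f=0$ in part 3 covers all globally Lipschitz nonlinearities certified by [1], whether or not they have limits at zero and infinity.

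**Proof.** Part 1 is Corollary 1.

For part 2, split each enlarged matrix $\Delta_k$ into parts of norms at most $\gamma_k$ and $\Delta\gamma_k$. The second parts form an additional equation error $v'$ with $|v'|^2\le(\Delta\gamma_1^2+\Delta\gamma_2^2)|x|^2$. In (4), use

$$\beta\|v+v'\|_T^2\le\beta(1+\vartheta)\|v'\|_T^2+\beta(1+\vartheta^{-1})\|v\|_T^2.$$

For small $\vartheta>0$, the first term is absorbed by $\delta\|x\|_T^2$ with a positive margin.

For part 3, let $\xi=(x_F,x)$ be the joint state in [1], and let $\tilde g$ be the right side of its equation. Let $\Omega$ collect the two nonlinear terms of the plant and the two of the filter. The proof of [1, Theorem 1] provides $P=\operatorname{diag}(P_1,P_2)$, with $\mathbf E^TP_k=P_k^T\mathbf E\succeq0$, and $\epsilon_0>0$ such that

$$2\xi^TP^T\tilde g+|e|^2-\mu^2|w|^2\le-\epsilon_0(|\xi|^2+|w|^2).\tag{20}$$

The only property of $\Omega$ used there is $|\Omega|\le\gamma^*|\xi|$. This remains true when the nonlinear terms of the filter are deleted. The filter then becomes

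$$\tfrac d{dt}\mathbf Ex_F=A_Fx_F+B_Fy,\qquad z_F=C_Fx_F+D_Fy.$$

Taking $x$, $w$ and $\Omega$ to be zero in (20) gives $A_F^TP_1+P_1^TA_F\prec0$. Together with $\mathbf E^TP_1=P_1^T\mathbf E\succeq0$, this implies that $(\mathbf E,A_F)$ is regular, impulse-free and stable [11]. Thus the displayed equations, with $\mathbf Ex_F(0)=0$, define a causal linear filter.

An equation error $v$ changes the left side of (20) by $\lesssim|v|(|\xi|+|w|+|v|)$. Young's inequality and integration from rest now give (4). ∎

## 6. Illustrative Examples

Both examples are analytic. In each, we exhibit a causal filter and invoke Corollary 1 to obtain feasibility of (19). Equation errors are omitted from the displayed plants but included in the estimates.

**Example 1: Unknown nonlinearity.** For $0<\sigma<1$, consider

$$\dot x_1=-x_1+\sigma w,\qquad 0=-x_2+\sigma^{-1}F(t)x_1,$$

$$y=\begin{bmatrix}\sigma^{-2}x_1\\x_2\end{bmatrix}+\Delta\Psi(x,t),\qquad z=x_2.$$

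Here $f=0$, $\gamma_1=0$ and $\gamma_2=\gamma\in(0,1)$. The nominal system is regular, impulse-free, observable and stable. Put $a=x_1/\sigma$.

*Every linear filter has gain at least $\gamma$.* Take $w=1$, so that $a=1-e^{-t}$. Take $F=\pm1$ and, with an independent choice of sign, $\Delta\Psi=(0,\pm\gamma x_2)$.

Let $b$ be the response of a linear filter of gain at most $\mu$ to the record $y=(0,a)$. Subtracting the errors for $F=1$ and $F=-1$ gives

$$\|a-(1\pm\gamma)b\|_T\le\mu\sqrt T.$$

Since

$$2\gamma a=(1+\gamma)\big(a-(1-\gamma)b\big)-(1-\gamma)\big(a-(1+\gamma)b\big),$$

letting $T\to\infty$ gives $\mu\ge\gamma$. The argument allows time-varying and infinite-dimensional linear filters.

*A nonlinear filter does better.* Define the globally Lipschitz function

$$\kappa(a,s)=\frac{\operatorname{sgn}s}2\left[\frac{|s|}{1+\gamma}+\min\Big(|a|,\frac{|s|}{1-\gamma}\Big)\right].$$

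Suppose $|q|\le|a|$ and $|s-q|\le\gamma|q|$. Then $q$ and $s$ have the same sign, and $|q|$ lies between the two terms in brackets. The first term is at least $(1-\gamma)/(1+\gamma)$ times the second. Therefore

$$|q-\kappa(a,s)|\le\frac\gamma{1+\gamma}|a|.$$

Along a trajectory, take $q=Fa$. The triple $(\sigma y_1,y_2,z)$ differs by $O(\sigma|a|+|v|)$ from a triple $(a,s,q)$ of this kind. Hence $z_F=\kappa(\sigma y_1,y_2)$ satisfies

$$|e|\le\Big(\frac\gamma{1+\gamma}+K_\gamma\sigma\Big)|a|+K_\gamma|v|,$$

where $K_\gamma$ does not depend on $\sigma$. Also, $\|a\|_T\le\|w\|_T+\sigma^{-1}\|v\|_T$ and $|x|\le2|a|+|v|$. Thus every $\mu>\gamma/(1+\gamma)+K_\gamma\sigma$ is attained.

At $\mu=1/2$, no linear filter tolerates $\gamma>1/2$. By Proposition 1, the theorem of [1] cannot certify such a value either. In contrast, (19) certifies any prescribed $\gamma<1$ when $\sigma$ is small enough. The admissible Lipschitz constant is almost doubled.

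**Example 2: Known nonlinearity.** Consider

$$\dot x=-x+w,\qquad y=x+\sin x+\Delta\Psi(x,t),\qquad z=x,$$

with $\gamma_1=0$. The difference quotients of $\sin x$ approach $-1$. Thus $-x$ satisfies every Lipschitz bound, closed slope bound and incremental quadratic constraint that $\sin x$ satisfies.

A design theorem using only such information must also cover the plant with $\sin x$ replaced by $-x$. For that plant, $\Delta\Psi=0$ gives $y=0$, and the error gain is at least $1$. No such theorem can therefore certify $\mu<1$.

Let $\chi(x)=x+\sin x$, which is a homeomorphism of $\mathbb R$. For every $\vartheta\in(0,1)$ there is $K_\vartheta$ with

$$|x-x'|\le\vartheta|x|+K_\vartheta|\chi(x)-\chi(x')|.$$

Indeed, if $|x-x'|>\vartheta|x|$, the interval between $x$ and $x'$ either lies in $[-3/2,3/2]$ or has length at least $\vartheta/2$. The mean of $\chi'=1+\cos$ over all such intervals has a positive lower bound.

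The filter $z_F=\chi^{-1}(y)$ consequently gives

$$|e|\le(\vartheta+K_\vartheta\gamma_2)|x|+K_\vartheta|v|.$$

Since $\|x\|_T\le\|w\|_T+\|v\|_T$, the LMIs (19) certify every $\mu>0$, with a positive $\gamma_2$ depending on $\mu$. The improvement in attenuation over the designs just described is unbounded.

## 7. Conclusions and Future Research Directions

For Lipschitz descriptor systems satisfying Assumption 1, robust $H_\infty$ filtering with internal stability is characterized exactly by a hierarchy of finite LMIs. Whenever a causal filter meets the specification, an explicit finite cascade of first-order lags also meets it, globally. The result contains the global guarantee of [1] and improves it strictly in the examples.

Three questions remain open here.

***Complexity.*** The proof gives no useful bound on the filter order or the number of LMIs. Smaller bases and alternatives to gridding would be needed for large systems.

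***General known nonlinearities.*** Without limits at zero and infinity, a nonlinearity can still be treated as unknown. Optimality against filters that exploit its exact form is then not established.

***Weaker stability requirements.*** The converse does not cover unstable plants, or filters with infinite gain from equation errors.
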